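# Identification of heterogeneous subgroups from networks that cannot be estimated

Claude

*Autonomous unpublished manuscript*

*AMS 2020 subject classifications:* primary 62H30; secondary 62H22, 62C20

*Keywords:* Differential networks; Gaussian graphical models; Heterogeneity analysis; Phase transition

**Abstract.** Heterogeneous network analysis estimates subgroups and their networks together, each from the other. We ask whether the networks have to be estimable for the subgroups to be found, and show that they do not. For subgroups that differ only on many small, hidden subnetworks, we determine the threshold for subgroup identification, including its constant. Above it, every subject is classified correctly. Below it, no method improves on guessing. The threshold is an explicit minimum over the subgraphs of a subnetwork. When the subnetworks cover a fixed fraction of the $p$ variables and $p$ exceeds a power of the sample size $n$, the critical partial correlation is $\sqrt{\ln n/n}$, whatever the dimension and the shape. Locating even one edge requires order $\sqrt{\ln p/n}$ in the worst case. In lower dimensions, cycles reduce the threshold and trees do not. The recovery guarantee allows arbitrary well-conditioned common structure. In high dimensions, a polynomial-time procedure attains the corresponding sharp threshold for pooled correlations.

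## 1. Introduction

Mixtures of Gaussian graphical models describe populations whose unknown subgroups have different dependence networks. Penalized likelihood methods for them are developed in [7, 8, 15]. Qin, Hu, Ma and Wu [14] use column-wise regressions instead, in order to reach dimensions $p$ that grow exponentially in a power of $n$. Their experiments build each network from unconnected subnetworks of various shapes, some common and some subgroup-specific, and score both subgroup and network identification.

The guarantees in these studies go through consistent estimation of the networks. For example, Assumptions 5–7 of [14] require the nonzero coefficients to be much larger than $(\ln p/n)^{1/4}$. Yet a higher dimension may bring more differential edges as well as more candidate edges. This suggests a question. *How weak can the specific subnetworks be before the subgroups are lost, and does the answer depend on the dimension, on their shape, or on whether their edges can be found?*

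The closest earlier results concern differences in means. For classification with labeled data, the sharp boundary for rare and weak features is obtained in [6, 9, 10]. The quantity $\tau_u$ in (2) below is that boundary for $p^u$ candidate features. For clustering, [11] determines the exponents of the critical signal and shows that clustering can succeed where feature selection fails; see also [2]. Kernel methods cluster by covariance when $n$ is at least of order $p$ [4, 5]. Quadratic discriminant analysis with rare and weak edges is studied in [17], with labels, and with unknown edges strong enough to be estimated. We know of no sharp threshold for subgroups that differ only in sparse networks.

In this study, we obtain that threshold. Networks raise two difficulties that are absent for independent features. First, the $\binom p2$ edge statistics are functions of only $p$ variables, and common structure makes them strongly dependent. Second, the edges of one subnetwork can reinforce each other, so all its subgraphs compete. The answer is a minimum over subgraphs, in the spirit of planted subgraph thresholds [13], and it need not be monotone in $p$.

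## 2. Methods

Consider $n$ independent subjects with unknown labels $z_i\in\{1,\ldots,K\}$ and
$$x_i\sim\mathcal N_p(0,\Sigma_{z_i}),\qquad \Sigma_k=\Omega_k^{-1}.$$
Subgroup $k$ has $n_k$ subjects. Each $\Sigma_k$ has unit diagonal, so no single variable carries information on the labels. Let $y_i=(x_{i,j}x_{i,\ell})_{j<\ell}$. Its mean is $\rho_{z_i}$, where $\rho_k=(\rho_{k,e})$ lists the correlations of subgroup $k$ over all pairs $e$.

For a set $U$ of variables, a subscript $U$ denotes the principal submatrix. For $k<k'$, define the *strength* of $U$ by
$$Q_{kk'}(U)=\frac{n_kn_{k'}}{2(n_k+n_{k'})}\left\|\Sigma_{k,U}^{-1/2}(\Sigma_{k,U}-\Sigma_{k',U})\Sigma_{k,U}^{-1/2}\right\|_F^2. \tag{1}$$
For a pair $e$, direct calculation gives $Q_{kk'}(e)\ge n_kn_{k'}(\rho_{k,e}-\rho_{k',e})^2/(n_k+n_{k'})$.

The procedure takes $K$ and a size bound $m\ge2$ as its only inputs. Assign the subjects independently and uniformly to $\lceil\ln n\rceil$ folds. There is one round for each pair of folds, whose union is the test set. In that round, let $F_1,F_2$ be two other folds and let $S$ contain the remaining subjects.

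1. **Screening.** Take a labeling of $S\cup F_1$, indices $k<k'$, a size $2\le u\le m$, and an integer $1\le t\le n$. For $|U|=u$, let $T_U^2$ be (1) evaluated at the class sizes and sample second-moment matrices on $S$. Select $U$ if $T_U\ge t$. If $u=2$, let $W$ be the set of selected pairs. If $u\ge3$, take a maximal family of disjoint selected sets, and let $W$ contain all pairs inside its members.
2. **Weighting.** On $F_1$, take the difference of the averages of $y_i$ in classes $k$ and $k'$. Set its coordinates outside $W$ to zero and normalize it to unit length. Let $\mathcal A$ contain the vectors obtained from all choices in Step 1, omitting undefined ones.
3. **Validation.** Find disjoint $V_1,\ldots,V_K\subset F_2$, each of size $\lceil n/\ln^2n\rceil$, and for all $k<k'$ a vector $a_{kk'}\in\mathcal A$ and a number $c_{kk'}$, such that $a_{kk'}^\top y_i-c_{kk'}$ is at least $\ln^3n$ on $V_k$ and at most $-\ln^3n$ on $V_{k'}$.
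4. **Assignment.** Give a test subject index $k$ if it lies on the side of $V_k$ for all $K-1$ hyperplanes involving $k$.

Any two subjects share the test set of some round. They are grouped together if they receive the same index in the first such round.

The set $W$ is not an estimate of the differential network, and almost all of its pairs may be false. It only has to give a direction along which the subgroups separate.

### 2.1. Computation

The search over labelings takes exponential time. The following *pooled procedure* uses the same rounds and runs in time polynomial in $n$ and $p$. It combines screening before a spectral step, as in [11], with projection learned from independent data, as in [12].

1. Set $W=\{e:|S|^{-1/2}|\sum_{i\in S}y_{i,e}|\ge2\sqrt{\ln n}\}$, and restrict every $y_i$ to $W$.
2. Let $Y_1,Y_2$ have rows $y_i^\top$ for $i\in F_1,F_2$, respectively. Let $P$ project onto the $K$ leading right singular vectors of $Y_1Y_2^\top$.
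3. Divide the test subjects into $K$ groups by single linkage on the vectors $PY_2y_i$.

The screening level does not involve $p$.

## 3. Statistical properties

Limits are taken as $n\to\infty$. The integers $K,m\ge2$ and the constants $\delta,\varepsilon\in(0,1)$ and $M>1$ are fixed. The integer $s$ counts the subnetworks on which two subgroups differ.

**Assumption 1.** $n_k\ge\delta n$ for every $k$.

**Assumption 2.** The eigenvalues of every $\Sigma_k$ lie in $[1/M,M]$.

**Assumption 3.** $n^{1+\delta}\le s\le p\le sn^M$.

Assumption 2 imposes no sparsity and permits strong common edges. Assumption 3 puts no upper bound on $p$ when $s\asymp p$. For $u\ge2$, define
$$\tau_u=\begin{cases}\ln(np^u/s^2),& s^4\ge n^3p^u,\\[2pt] 2\left\{\sqrt{\ln(p^u/n)}-\sqrt{\ln(s/n)}\right\}^2,& s^4\le n^3p^u.\end{cases}\tag{2}$$
Call $u\in\{2,\ldots,m\}$ *admissible* if $u=2$ or $s^4\le n^3p^u$. Only $u=3$ can fail to be admissible, and then $\tau_3>3\tau_2$.

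**Theorem 1.** *Under Assumptions 1–3, suppose that for each $k<k'$ there are an admissible $u$ and $s$ disjoint sets $U$ of size $u$ with $Q_{kk'}(U)\ge(1+\varepsilon)\tau_u$. Then the procedure of Section 2 recovers the subgroups exactly with probability tending to 1.*

For the converse, consider the following *planted model*. The labels are independent with fixed positive probabilities $\pi_k$. For each $k$, let $I_m+\Theta_k$ be a known correlation matrix with off-diagonal entries $O(\sqrt{\ln n/n})$. A uniformly random injection $\phi:\{1,\ldots,s\}\times\{1,\ldots,m\}\to\{1,\ldots,p\}$ places $s\le p/m$ disjoint blocks. The matrix $\Sigma_k$ equals $I_m+\Theta_k$ on each block and agrees with the identity elsewhere.

**Theorem 2.** *In the planted model under Assumption 3, suppose that*
$$\frac n2\sum_k\pi_k\|\Theta_{k,U}\|_F^2\le(1-\varepsilon)\tau_{|U|}\quad\text{for all }U\subset\{1,\ldots,m\},\ |U|\ge2.$$
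*Then any estimator classifies a fraction at most $\max_k\pi_k+o_p(1)$ of the subjects correctly, even after the best permutation of its labels.*

Now fix a graph $H$ on $m$ vertices with at least one edge, and distinct numbers $\beta_k$ with $\sum_k\pi_k\beta_k^2=1$. Let $e_H(U)$ count the edges of $H$ inside $U$.

**Theorem 3.** *In the planted model under Assumption 3, let each block of subgroup $k$ have partial correlation $\beta_k\theta$ on the edges of $H$ and zero elsewhere. Put*
$$\tau_H=\min_{U:\,e_H(U)>0}\frac{\tau_{|U|}}{e_H(U)}.$$

(i) *If $n\theta^2\ge(1+\varepsilon)\tau_H$, the subgroups can be recovered exactly with probability tending to 1.*

(ii) *If $n\theta^2\le(1-\varepsilon)\tau_H$, the conclusion of Theorem 2 holds.*

The next result concerns the edges themselves.

**Theorem 4.** *Let $s\to\infty$ and $16s\le p$. Let $\mathcal E$ be a uniformly random matching of the variables with a $\mathrm{Binomial}(4s,1/2)$ number of edges. Subgroup $k$ has correlation $\theta_k=o(1)$ on $\mathcal E$ and zero elsewhere. If*
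$$\sum_kn_k\theta_k^2\le2(1-\varepsilon)\left(\sqrt{2\ln p}-\sqrt{\ln s}\right)^2,$$
*then every pair $\hat e$ computed from the data and the true labels satisfies $\Pr(\hat e\in\mathcal E)\to0$.*

**Theorem 5.** *Under Assumptions 1 and 2, let $p\ge n^3$ and $\bar\rho=\sum_kn_k\rho_k/n$. Suppose that for each $k<k'$ there are at least $\delta p$ disjoint pairs $e$ with*
$$n(\rho_{k,e}-\rho_{k',e})^2\ge1,\qquad n\bar\rho_e^{\,2}\ge(1+\varepsilon)\ln n.$$
*Then the pooled procedure recovers the subgroups exactly with probability tending to 1. No procedure has this guarantee if $1+\varepsilon$ is replaced by $1-\varepsilon$ and $\delta<1/K$.*

The proofs are given in Section 5. For two equally likely subgroups with $\beta=(1,-1)$, the strength (1) is $\{1+o_p(1)\}n\theta^2e_H(U)$ whenever $e_H(U)>0$. Theorem 1 therefore reaches the threshold of Theorem 3 in this case for every $H$, although it also covers unknown shapes and arbitrary common structure.

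**Remark 1 (subgroups without edges).** In Theorem 4, take $s=\lfloor p/16\rfloor$, two subgroups of equal size, and $\theta_1=-\theta_2=\theta\to0$. Suppose that
$$(1+\varepsilon)\ln n\le n\theta^2\le(1-\varepsilon)(6-4\sqrt2)\ln p.$$
Then every subject is classified correctly, while no method can name one edge. For small $\varepsilon$, this range is nonempty once $p\ge n^3$. In the regime $\ln p=n^a$ of [14], its endpoints differ by a factor of order $n^a/\ln n$. By Theorem 5, the same phenomenon occurs in polynomial time for edges present in only one of the two subgroups, once $p\ge n^6$.

**Remark 2 (the role of shape).** Let $s\asymp p$.

(a) If $H$ is a forest and $p=n^\alpha$, then $\tau_H/\ln n$ tends to $2(\sqrt{2\alpha-1}-\sqrt{\alpha-1})^2$ for $1<\alpha\le3/2$, and to 1 for $\alpha\ge3/2$. This is the threshold for isolated edges.

(b) If $H$ contains a cycle, the limit is strictly smaller for $\alpha$ close to 1. For a triangle it is $\min\{1,\frac23(\sqrt{3\alpha-1}-\sqrt{\alpha-1})^2\}$. This falls from $4/3$ near $\alpha=1$ to $8/9$ at $\alpha=4/3$, and returns to 1 at $\alpha=(6+\sqrt3)/4$.

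(c) If $p\ge n^m$, then $\tau_H/\ln n\to1$ for every $H$.

**Remark 3 (a condition on precision matrices).** Suppose that Assumptions 1 and 2 hold, $p\ge n^{1+\delta}$, and each $\Omega_k$ has at most $d$ nonzero entries per row, with $d$ fixed. Exact recovery holds if every $\Omega_k-\Omega_{k'}$ has at least $\delta p$ entries of magnitude at least $C\sqrt{\ln n/n}$, where $C$ depends only on $d,\delta,M$.

## 4. Discussion

Subgroup identification and network estimation have different information requirements. When many subnetworks differ, the first can be free of the dimension while the second is not. Accurate clustering is therefore not, by itself, evidence that the reported edges are correct.

Our results are asymptotic, with fixed $K$ and $m$ and with known means and variances. Common structure does not invalidate Theorem 1, but particular common structures may make the problem easier by revealing where the differential edges lie. We have not determined whether $\tau_H$ is attainable in polynomial time. Theorem 5 is sharp for the pooled signal, which vanishes when the correlations cancel across subgroups.

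## 5. Technical details

Positive constants $c,C$ may change from line to line. "With high probability" (whp) means with probability $1-O(n^{-c})$, which permits a union bound over the rounds. Whp, each fold contains $\{1+o(1)\}n_k/\ln n$ members of subgroup $k$. In the recovery proofs, we condition on such folds.

For a given $u$, define $R$ and positive $A,B$ by
$$R=\max\{1,s^2/(n^3p^u)^{1/2}\},\qquad A^2=\ln\frac{p^u}{nR^2},\qquad B^2=\ln\frac s{nR}.$$
Then $\tau_u=2(A-B)^2$ and $A\ge2B$, with equality when $R>1$. Since $A^2-2B^2=\ln(np^u/s^2)$, the value $\tau_u$ lies between this logarithm and twice it. By Assumption 3,
$$\tau_u\ge\ln n,\qquad\tau_2=O(\ln n),\qquad B^2\ge c\ln n,\qquad h_u:=\frac{B}{A-B}\in[c,1].$$
Expansion also gives
$$\ln\frac sn-h\ln\frac{p^u}s+\frac{h(1+h)}2\tau_u=\{(A-B)h-B\}^2+(1-h)\ln R. \tag{3}$$
This expression is nonnegative on $[0,1]$ and vanishes at $h_u$.

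We use two published inequalities.

**Fact 1** ([3, Theorem 1]). Let $X_1,\ldots,X_N$ be centered, jointly Gaussian vectors. If their joint covariance is at most $\kappa$ times its block diagonal part in the positive semidefinite order, then $E\prod_jf_j(X_j)\le\prod_j\{Ef_j(X_j)^\kappa\}^{1/\kappa}$ for nonnegative measurable $f_j$.

**Fact 2** ([16, Theorem 5.48]). If $\Xi$ has $N$ independent rows $\xi_i$ with common second-moment matrix $\Gamma$, then $E\|\Xi\|^2\le C\{N\|\Gamma\|+\ln(2N)E\max_i\|\xi_i\|^2\}$.

**Lemma 1.** *For a fixed unit vector $a$, the variable $\xi=a^\top(y_i-\rho_{z_i})$ satisfies $E\xi^2\le M^2$ and $E\exp\{|\xi|/(4M)\}\le3$.*

**Proof.** Diagonalization gives $\xi=\sum_r\lambda_r(g_r^2-1)$, with independent standard normal $g_r$ and $\sum_r\lambda_r^2\le M^2/2$. Now use $Ee^{\lambda(g^2-1)}\le e^{2\lambda^2}$ for $|\lambda|\le1/4$. ∎

**Lemma 2.** *Let $\xi=\sum_r\lambda_r(g_r^2-1)$ have variance $\sigma^2\in[c,C]$, with $\max_r|\lambda_r|\le C/\sqrt n$. Uniformly for $0\le x\le C\sqrt{\ln n}$,*
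$$\Pr(\xi\ge x)=n^{o(1)}e^{-x^2/(2\sigma^2)}.$$

**Proof.** We use Cramér's tilting argument. The cumulant function satisfies $\psi''(w)=\sum_r2\lambda_r^2/(1-2w\lambda_r)^2=\{1+o(1)\}\sigma^2$ for $w=O(\sqrt{\ln n})$. Chernoff's inequality gives the upper bound. For the lower bound, choose $w$ with $\psi'(w)=x+2\sigma$. By Chebyshev's inequality, the tilted law gives mass at least $2/3$ to $[x,x+4\sigma]$. Hence $\Pr(\xi\ge x)\ge\frac23e^{\psi(w)-w(x+4\sigma)}$, which has the stated form. ∎

Fix $k<k'$ and write $\Delta=\rho_k-\rho_{k'}$. Call a set $U$ *null* if $n\Delta_e^2<1$ for all pairs $e\subset U$.

**Lemma 3.** *Let $u$ be admissible with $\tau_u=O(\ln n)$. For $|U|=u$, let $T_U$ be any statistic of the variables in $U$ on $S$. Suppose that, uniformly in $U$ and in $0\le t=O(\sqrt{\ln n})$,*

(a) *$\Pr(T_U\ge t)\le n^{o(1)}e^{-t^2/2}$ for all null sets;*

(b) *$\Pr(T_U\ge t)\ge n^{-o(1)}\exp[-\{t-\sqrt{(1+\varepsilon)\tau_u}\}_+^2/2]$ for $s$ disjoint non-null sets.*

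*Then Steps 1 and 2, with the true labels and $t=\lceil\sqrt2A\rceil$, whp produce a vector $a$ with $a^\top\Delta\ge n^c$.*

**Proof.** Put $\gamma=\sqrt{1+\varepsilon}-1$. Since $\sqrt{\tau_u}\ge\sqrt2B$, we have $t-\sqrt{(1+\varepsilon)\tau_u}\le(1-\gamma)\sqrt2B+1$. The number $N_1$ of selected sets among those in (b) therefore satisfies
$$EN_1\ge n^{-o(1)}se^{-(1-\gamma)B^2}=n^{1-o(1)}Re^{\gamma B^2}.$$
Apply Fact 1 with $\kappa=M^2$ and $f_U=\exp(-I\{T_U\ge t\}/M^2)$. It gives $Ee^{-N_1/M^2}\le\exp\{-(1-e^{-1})EN_1/M^2\}$, so $N_1\ge EN_1/2$ whp. By (a), the number $N_0$ of selected null sets has mean at most $n^{o(1)}p^ue^{-A^2}=n^{1+o(1)}R^2$. Thus, for some $\eta>0$, whp
$$N_1\ge n^{1+3\eta}R,\qquad N_0\le n^{1+\eta}R^2.$$

Put $D=\sum_{e\in W}\Delta_e^2$. If $u=2$, then $D\ge N_1/n$ and $|W|\le nD+N_0$. If $u\ge3$, then $R=1$. By maximality, the disjoint family has $N\ge N_1/u$ members, and at least half of them are non-null. Hence $D\ge N/(2n)$ and $|W|\le u^2N$. In both cases,
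$$D\ge n^\eta,\qquad|W|\le n^{1-\eta}D^2.$$

Condition on $S$. Before normalization, the vector of Step 2 is $\Delta_W+\xi$, where $\xi$ is centered with covariance at most $(C\ln n/n)I$ by Lemma 1. Chebyshev's and Markov's inequalities give $|\xi^\top\Delta_W|\le D/2$ and $\|\xi\|\le n^{-\eta/4}D$ whp. Therefore
$$a^\top\Delta\ge\frac{D/2}{\sqrt D+n^{-\eta/4}D}\ge\frac{n^{\eta/4}}4.\qquad∎$$

**Lemma 4.** *Let $\mathcal A$ be a set of at most $e^{Cn}$ unit vectors determined by the data on $S\cup F_1$. Suppose that whp it contains, for each $k<k'$, a vector with $a^\top(\rho_k-\rho_{k'})\ge n^c$. Then Steps 3 and 4 partition the test set correctly whp.*

**Proof.** Step 3 has a solution whp. Indeed, take these vectors, choose $V_k$ inside subgroup $k$, use midpoints for $c_{kk'}$, and apply Lemma 1.

We show that every solution is valid. By Lemma 1, independence and a union bound, whp
$$\max_{a\in\mathcal A}\sum_{i\in F_2}|a^\top(y_i-\rho_{z_i})|\le C'n.$$
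Let $\sigma(k)$ be the most frequent true label in $V_k$. At least $n/(K\ln^2n)$ members of $V_k$ have this label. For any $a\in\mathcal A$, one of them therefore has $|a^\top(y_i-\rho_{z_i})|\le C'K\ln^2n$. Consequently,
$$a_{kk'}^\top\rho_{\sigma(k)}\ge c_{kk'}+\tfrac12\ln^3n,\qquad a_{kk'}^\top\rho_{\sigma(k')}\le c_{kk'}-\tfrac12\ln^3n.$$
In particular, $\sigma$ is a permutation. The chosen hyperplanes are independent of the test set. By Lemma 1, whp every test subject with label $\sigma(k)$ receives index $k$. ∎

**Proof of Theorem 1.** We have $Q_{kk'}(U)\le M^2\sum_{e\subset U}Q_{kk'}(e)$. If $\tau_u>M^2m^2\tau_2$, the hypothesis thus also holds with $u=2$. We may therefore assume $\tau_u=O(\ln n)$. Null sets have bounded strength, so the $s$ given sets are non-null.

Use the true labels. Let $Z_U$ be the matrix whose Frobenius norm is $T_U$, but with the sample whitening matrix replaced by $\Sigma_{k,U}^{-1/2}$. Lemma 2's Chernoff argument shows that the sample version of $\Sigma_{k,U}$ has error at most $n^{-1/4}$, except with probability $e^{-c\sqrt n}$. Outside that event, $T_U=\{1+O(n^{-1/4})\}\|Z_U\|_F$. Also, $\|EZ_U\|_F^2=\{1+o(1)\}Q_{kk'}(U)$.

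For symmetric $\Phi$ with $\|\Phi\|_F=1$, Lemma 2 applies to $\operatorname{tr}\{\Phi(Z_U-EZ_U)\}$. Its variance lies in $[c,C]$ and equals $1+O(\|\Sigma_{k,U}-\Sigma_{k',U}\|)$.

For null $U$, the mean of $Z_U$ is bounded and this variance is $1+o(1)$. A union bound over an arbitrarily fine fixed net of matrices $\Phi$ proves (a) of Lemma 3.

For (b), take $\Phi$ parallel to $EZ_U$. If $\|EZ_U\|_F\ge t+1$, use Lemma 2 with $x=0$. Otherwise the variance is $1+o(1)$, and we use $x=t+1-\|EZ_U\|_F$.

Since $|\mathcal A|\le K^{n+2}mn$, Lemmas 3 and 4 complete the proof. ∎

**Proof of Theorem 2.** We use a truncated second moment; compare [2]. Cycle expansions of second moments also occur in the broken sample problem [1].

Let $\theta$ bound the absolute entries of the $\Theta_k$, so that $n\theta^3\to0$. Put $q_U=\frac12\sum_i\|\Theta_{z_i,U}\|_F^2$. Its variance is $O(n\theta^4)$, so with probability tending to 1, $q_U\le(1-\varepsilon)\tau_{|U|}+1$ for all $U$. Fix such labels. Let $E_0$ refer to data with independent standard normal entries, and let $L_\phi$ be the likelihood ratio of placement $\phi$ to that law.

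*Step 1: truncation.* For a block $g$ and a set $U$ of size $u\ge2$, let $x_{i,g,U}$ collect the corresponding variables, and define
$$\Lambda_{g,U}=\frac s{p^u}\exp\Big(\frac12\sum_ix_{i,g,U}^\top\Theta_{z_i,U}x_{i,g,U}-\frac{q_U}2\Big).$$
Write $h=h_u$. Under the planted law, a Gaussian integral and (3) give
$$sE\Lambda_{g,U}^h=s(s/p^u)^he^{h(1+h)q_U/2+O(n\theta^3)}\le Cne^{-\varepsilon h(1+h)\tau_u/2}\le n^{1-2\eta}$$
for some $\eta>0$. Since $(\ln x)_+\le x^h/h$, the event
$$\mathcal G_\phi=\Big\{\sum_{g,U}(\ln\Lambda_{g,U})_+\le n^{1-\eta}\Big\}$$
has probability tending to 1. Put $\tilde L=E_\phi(L_\phi I\{\mathcal G_\phi\})$, where $E_\phi$ averages over placements. We show that $E_0\tilde L^2\le e^{o(n)}$.

*Step 2: two placements.* Fix $\phi,\phi'$. An *overlap* $J$ is an intersection, of size at least two, of a block of $\phi$ with a block of $\phi'$. The overlaps are disjoint; let $N$ be their number. Each determines variables $\Lambda_J,\Lambda'_J$ and strengths $q_J,q'_J$. With $c_J=(1-h_{|J|})/2$,
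$$I\{\mathcal G_\phi\cap\mathcal G_{\phi'}\}\le e^{n^{1-\eta}}\prod_J(\Lambda_J\Lambda'_J)^{-c_J}. \tag{4}$$

For one subject, write the two covariance matrices as $I+G$ and $I+G'$. The product of the two likelihood ratios and the standard normal density equals $\det(I-GG')^{-1/2}$ times the $\mathcal N(0,\Gamma)$ density, where
$$\Gamma=\{(I+G)^{-1}+(I+G')^{-1}-I\}^{-1}=I+G+G'+O(\theta^2)$$
in operator norm. Let $\Phi=\sum_Jc_J(G_J+G'_J)$, with the submatrices padded by zeros. It has trace zero, rank at most $mN$, and norm $O(\theta)$. The expectation of $\exp(-x^\top\Phi x/2)$ under $\mathcal N(0,\Gamma)$ therefore has logarithm
$$-\tfrac12\ln\det(I+\Phi\Gamma)=\sum_J\Big(\frac{c_J^2}4-\frac{c_J}2\Big)\|G_J+G'_J\|_F^2+O(N\theta^3).$$
In addition,
$$-\tfrac12\ln\det(I-GG')=\tfrac12\sum_J\operatorname{tr}(G_JG'_J)+\sum_{r\ge2}\frac{\operatorname{tr}\{(GG')^r\}}{2r}.$$
Let $\Psi$ be the last series summed over subjects.

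Add these two displays, sum over subjects, and include the terms $c_J(q_J+q'_J)/2$ from (4). The coefficient of $\operatorname{tr}(G_JG'_J)$ is $(1-c_J)^2/2\ge0$. Bounding that trace by $(\|G_J\|_F^2+\|G'_J\|_F^2)/2$ shows that $J$ contributes at most $h(1+h)(q_J+q'_J)/4+o(1)$, with $h=h_{|J|}$. Hence
$$E_0\tilde L^2\le e^{n^{1-\eta}}E_{\phi,\phi'}\Big(e^\Psi\prod_Jw_{|J|}\Big),\qquad w_u=C(p^u/s)^{1-h_u}e^{(1-\varepsilon)h_u(1+h_u)\tau_u/2}. \tag{5}$$

*Step 3: overlaps.* By (3), $s^2p^{-u}w_u\le Cne^{-c\varepsilon\tau_u}$. Moreover, $\ln w_u\le3\tau_u+C$, because either $h_u=1$ or $\ln(p^u/s)\le A^2\le2\tau_u$. Thus $s^2p^{-u}w_u^{1+\gamma}=o(n)$ for a small fixed $\gamma>0$.

Given $\phi$, the probability that $\phi'$ takes prescribed values at $r$ distinct arguments is at most $(p-r)!/p!\le(e/p)^r$. An overlap of size $u$ prescribes $u$ values and can be specified in at most $Cs^2$ ways. Summing over unordered families of disjoint overlaps gives
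$$E_{\phi,\phi'}\prod_Jw_{|J|}^{1+\gamma}\le\exp\Big(C\sum_{u=2}^ms^2p^{-u}w_u^{1+\gamma}\Big)=e^{o(n)}. \tag{6}$$

*Step 4: cycles.* Form the bipartite multigraph on the blocks of $\phi$ and $\phi'$, with one edge for each shared variable. Its degrees are at most $m$. Let $N_r$ be the largest number of edge-disjoint cycles of length at most $2r$, counting two parallel edges as a cycle.

Both $G$ and $G'$ have zero diagonal. A nonzero diagonal entry of $(GG')^r$ therefore yields a non-backtracking closed walk of length $2r$ through the corresponding edge. This walk contains a cycle, which shares an edge with a fixed maximum edge-disjoint family. There are thus at most $2r(2m)^{2r}N_r$ such entries. Each is bounded by $(m\theta)^{2r}$, so
$$\Psi\le\sum_{r\ge2}n(C\theta)^{2r}N_r.$$

A cycle of length $2\ell$ prescribes $2\ell$ values of $\phi'$ and can be specified in at most $(sm^2)^{2\ell}$ ways. Since $sm\le p$, counting as in Step 3 gives $E\binom{N_r}j\le C^{rj}/j!$. Hence $Ee^{xN_r}\le\exp\{C^r(e^x-1)\}$ for $x\ge0$. Hölder's inequality with weights $2^{1-r}$ now gives, for any fixed $\kappa>0$,
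$$\ln Ee^{\kappa\Psi}\le\sum_{r\ge2}C^r\left[\exp\{\kappa2^rn(C\theta)^{2r}\}-1\right]=O(n\theta^4). \tag{7}$$
Another application of Hölder's inequality, using (5)–(7), proves $E_0\tilde L^2\le e^{o(n)}$ uniformly in the labels considered.

*Step 5: conclusion.* Fix $\zeta>0$. Let $\mathcal B$ be the event that, after some permutation, at least $(\max_k\pi_k+\zeta)n$ estimated labels are correct. If the data are independent of the labels, Hoeffding's inequality bounds its probability by $K!e^{-2\zeta^2n}$. In the planted model, the Cauchy–Schwarz inequality therefore gives
$$\Pr(\mathcal B)\le o(1)+\{e^{o(n)}K!e^{-2\zeta^2n}\}^{1/2}\to0.\qquad∎$$

**Proof of Theorem 3.** Let $A_H$ be the adjacency matrix of $H$. Then $\Theta_k=\beta_k\theta A_H+O(\theta^2)$, so the left side of the condition in Theorem 2 is $n\theta^2e_H(U)+o(1)$. This proves (ii).

For (i), a minimizing set can be chosen with admissible size $u$, because an inadmissible size has $u=3$ and $\tau_3/3>\tau_2$. In Step 1, use
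$$T_U=2^{-1/2}\Big\|\sum_{i\in S}b_i(x_{i,U}x_{i,U}^\top-I)\Big\|_F,$$
where $b$ is the unit vector with $b_i$ proportional to $\beta_k$ when subject $i$ has candidate label $k$.

Take the true labels. All correlations are $o(1)$, so every unit projection of this scaled matrix has variance $1+o(1)$. A null set contains no planted edge, and its mean matrix has norm $o(1)$. On the $s$ copies of the minimizing set, the squared norm of the mean is $\{1+o(1)\}n\theta^2e_H(U)$. Lemma 2 gives (a) and (b) of Lemma 3, by the net and projection arguments used for Theorem 1. Lemma 4 finishes the proof. ∎

**Proof of Theorem 4.** For a matching with $r$ edges, the ratio of its prior probability to that of the matching with one given edge deleted is
$$(4s-r+1)\Big/\binom{p-2r+2}2\le32s/p^2.$$
Let $L_e$ be the likelihood ratio of the two variables in $e$ against independence. Deleting $e$ is an injective operation, so the posterior probability of $e\in\mathcal E$ is at most $32sL_e/p^2$. For a true edge and bounded $h>0$,
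$$EL_e^h=\prod_i(1-\theta_{z_i}^2)^{-h/2}(1-h^2\theta_{z_i}^2)^{-1/2}=\exp\Big[\{1+o(1)\}\frac{h(1+h)}2\sum_kn_k\theta_k^2\Big].$$
Put $A_0=\sqrt{2\ln p}$, $B_0=\sqrt{\ln s}$ and $h=B_0/(A_0-B_0)\le1+\sqrt2$. Fix $\zeta>0$, and distinguish whether $32sL_{\hat e}/p^2$ exceeds $\zeta$. Markov's inequality gives
$$\Pr(\hat e\in\mathcal E)\le\zeta+2s\Big(\frac{32s}{\zeta p^2}\Big)^hEL_e^h\le\zeta+C_\zeta e^{-\varepsilon A_0B_0/2}.$$
Let $n\to\infty$ and then $\zeta\to0$. ∎

**Proof of Theorem 5.** Here put $R=pn^{-3/2}\ge\sqrt p$. Note that $\|\rho_k\|^2\le Mp\le MR^2$.

Each screening sum has variance in $[1,2]$. By Lemma 2, each of the given pairs is selected with probability at least $n^{-1/2+4\eta}$ for some $\eta>0$. Fact 1 controls their number as in Lemma 3. At most $KMpn$ pairs have $\max_kn\rho_{k,e}^2\ge1$, and each remaining pair is selected with probability $n^{-2+o(1)}$. Thus whp
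$$D:=\min_{k<k'}\sum_{e\in W}(\rho_{k,e}-\rho_{k',e})^2\ge n^{3\eta}R,\qquad|W|\le n^{1+\eta}R^2.$$

Condition on $S$ and restrict all vectors to $W$. Write $Y_j=\bar Y_j+\Xi_j$, where $\bar Y_j=EY_j$. Lemma 1 and Fact 2, applied to each subgroup, give
$$E\|\Xi_j\Phi\|^2\le C(n\|\Phi\|^2+\ln^3n\,\|\Phi\|_F^2)$$
for every fixed matrix $\Phi$. Use this first with $\Phi=I$, and then conditionally with $\Phi=\Xi_2^\top$. It yields $E\|\Xi_2\|^2\le n^{1+\eta+o(1)}R^2$ and $E\|\Xi_1\Xi_2^\top\|^2\le n^{2+\eta+o(1)}R^2$. By Lemma 1, $E\|\Xi_j\rho_k\|^2\le CnR^2$. Hence whp
$$\|Y_1Y_2^\top-\bar Y_1\bar Y_2^\top\|\le n^{1+\eta}R,\qquad\|Y_2\|+\max_k\|\Xi_2\rho_k\|\le n^{1/2+\eta}R.$$

Since $\bar Y_1\bar Y_2^\top$ has rank at most $K$, Weyl's inequality gives $\|\bar Y_1\bar Y_2^\top(I-P)\|\le2n^{1+\eta}R$. Each $\rho_k^\top$ occurs $n^{1-o(1)}$ times as a row of $\bar Y_1$, so
$$\|(I-P)\bar Y_2\rho_k\|\le n^{1/2+\eta+o(1)}R.$$
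As $PY_2$ has rank at most $K$, Lemma 1 gives $\|PY_2(y_i-\rho_{z_i})\|\le\sqrt K\|Y_2\|\ln^2n$ whp for all test subjects. Thus $PY_2y_i$ lies within $n^{1/2+\eta+o(1)}R$ of $\bar Y_2\rho_{z_i}$.

The coordinates of $\bar Y_2(\rho_k-\rho_{k'})$ belonging to subgroups $k$ and $k'$ differ by at least $D$. Its norm is therefore at least $n^{1/2+3\eta-o(1)}R$, and single linkage succeeds.

For the last assertion, apply Theorem 2 with $m=2$, $s=\lfloor p/2\rfloor$, $\pi_k=1/K$, and block correlations $\sqrt{(1-\varepsilon/2)\ln n/n}+k/\sqrt n$. ∎

**Proof of Remark 2.** For $s\asymp p$ and large $n$, (3) at $h=h_2$ gives
$$\frac{h(1+h)}2\tau_u\ge h\ln\frac{p^u}s-\ln\frac sn\ge(u-1)\Big(h\ln\frac{p^2}s-\ln\frac sn\Big)=(u-1)\frac{h(1+h)}2\tau_2.$$
A forest has $e_H(U)\le|U|-1$, which proves (a).

As $\alpha\downarrow1$, the limit of $\tau_u/\ln n$ tends to $2(u-1)$. A cycle of length $u$ thus gives $2(u-1)/u<2$. The triangle formula follows by substitution in (2), which proves (b).

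For (c), we have $\tau_2=\ln n+O(1)$. Every admissible $u\ge3$ satisfies $\tau_u\ge2(\sqrt u-1)^2\ln p\ge\binom u2\ln n$. ∎

**Proof of Remark 3.** Use $\Omega_k-\Omega_{k'}=\Omega_k(\Sigma_{k'}-\Sigma_k)\Omega_{k'}$. Rows of the precision matrices have $\ell_1$ norm at most $M\sqrt d$. An entry $(j,\ell)$ of magnitude $\kappa$ on the left therefore yields an entry $(j',\ell')$ of $\Sigma_{k'}-\Sigma_k$ of magnitude at least $\kappa/(dM^2)$, with $(\Omega_k)_{jj'}(\Omega_{k'})_{\ell'\ell}\ne0$. The diagonals of $\Sigma_k$ and $\Sigma_{k'}$ agree, so $j'\ne\ell'$.

Each variable occurs in at most $4d^2$ of these pairs, counted with multiplicity. Greedy selection gives at least $\delta p/(8d^2)$ disjoint pairs. For large $C$, each has strength at least $2\ln n$, and Theorem 1 applies with $u=2$. ∎
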